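# A sharp criterion for the Nesterov rate on classes of nonexpansive mappings with prescribed cyclic defects

Claude

*Autonomous unpublished manuscript*

**Abstract**
After $N$ evaluations of a nonexpansive mapping $T$ of a Hilbert space, the best residual that can be guaranteed has order $1/N$ in general, and order $1/N^2$ when $I-T$ is the gradient of a convex function. We determine how much of the gradient structure the second rate requires. We measure the failure of $I-T$ to be monotone along cycles of length $m$ by a number, the $m$th cyclic defect, and consider all nonexpansive mappings whose defects are bounded by a given nondecreasing sequence $\{c_m\}$. For deterministic methods in infinite dimension, started at bounded distance from a fixed point, the minimax residual on this class is $O(1/N^2)$ if and only if $\sum m^{-2}\log^+c_m<\infty$. For every sequence, we determine the logarithm of the loss relative to $1/N^2$ up to absolute constants. The upper bound comes from a multi-step inertial method that uses only the bounds $c_m$ and values of $T$. As an application, evaluations of the Douglas–Rachford mapping at any fixed step size yield an $O(1/N^2)$ residual, provided it has a fixed point and one of the two convex terms is Lipschitz smooth or strongly convex.

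**Keywords** Nonexpansive mapping · Inertial method · Cyclic monotonicity · Oracle complexity · Douglas–Rachford splitting

## 1 Introduction

Inertial terms are added to the Krasnosel'skiĭ-Mann iteration in the hope of reproducing the acceleration that Nesterov (1983) obtained for convex minimization. Weak convergence of the resulting methods is known under many conditions on the parameters (see, for example, Alvarez and Attouch 2001; Boţ et al. 2015; Dong et al. 2019; Attouch and Cabot 2020). Izuchukwu et al. (2023) treated countable families of mappings. They also reported good performance of an inertial Douglas–Rachford method on image restoration problems, with inertial factors tending to $0.95$ and $0.99$.

These convergence theorems do not give Nesterov's rate, and no theorem covering all nonexpansive mappings can. On that class the optimal residual after $N$ evaluations has order $1/N$ (Lieder 2021; Kim 2021; Park and Ryu 2022). The order $1/N^2$ is optimal when $I-T$ is the gradient of a convex function (Nemirovsky 1992; Kim and Fessler 2021; Nesterov et al. 2021). Splitting mappings usually lack this property, even when they come from convex minimization. We therefore study the following problem.

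**Question:** How close to a gradient must $I-T$ be for evaluations of $T$ alone to guarantee a residual of order $1/N^2$?

Gradients of convex functions are characterized by cyclic monotonicity (Rockafellar 1966). We attach to each cycle length $m$ a defect in this property and answer the question for the classes obtained by bounding the defects by a nondecreasing sequence $\{c_m\}$. Our lower bounds concern deterministic methods in infinite-dimensional spaces, and our methods use the sequence $\{c_m\}$.

- We prove that the rate $O(1/N^2)$ is attainable on such a class exactly when $\sum m^{-2}\log^+c_m<\infty$. Thus defects of size $e^{\sqrt m}$ permit it, while defects of size $e^m$ do not.
- We give two-sided estimates of the minimax residual for every sequence $\{c_m\}$.
- We obtain the upper estimates from an inertial method that remembers its displacements at the lags $1,2,4,8,\dots$.
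- We show that the Douglas–Rachford and three-operator splitting mappings satisfy the criterion when one proximal term is Lipschitz smooth or strongly convex.

Section 2 defines the defects and compares our results with earlier work. Section 3 collects the tools we use. The method and the main theorem appear in Sect. 4, applications in Sect. 5 and examples in Sect. 6. Section 7 discusses what remains open.

## 2 Relation with existing results

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, $F(T)$ is its fixed point set and $G:=I-T$. The mapping $G$ is monotone and $2$-Lipschitz. The usual inertial Krasnosel'skiĭ-Mann iteration reads

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-\alpha_nGw_n. \tag{2.1}$$

For constant parameters, the condition of Izuchukwu et al. (2023) becomes $(1-\alpha)(1-\theta)^2>\alpha\theta(1+\theta)$. The limiting parameters in their experiments lie far outside this range, which suggests looking for additional structure in the mapping.

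**Definition 2.1** Let $B:H\to H$ be monotone and let $m\ge3$. The *$m$th cyclic defect* $d_m(B)$ is the least $d\ge0$ such that

$$\sum_{i=1}^m\langle Bx_i,x_{i+1}-x_i\rangle\le d\Big(\sum_{i=1}^m\|Bx_{i+1}-Bx_i\|\Big)^2 \tag{2.2}$$

for all $x_1,\dots,x_m\in H$, where $x_{m+1}=x_1$. If there is no such $d$, then $d_m(B)=\infty$.

The case $d_m(B)=0$ is $m$-cyclic monotonicity (Asplund 1970; Bartz et al. 2007).

A *profile* is a nondecreasing sequence $\mathbf c=\{c_m\}_{m\ge3}$ in $[0,\infty]$. We write $\mathcal N(\mathbf c)$ for the class of nonexpansive $T$ with $d_m(I-T)\le c_m$ for all $m$. The profile $0$ gives the gradient case, and the profile $\infty$ gives all nonexpansive mappings.

A *method with $N$ evaluations* is a deterministic procedure that evaluates $T$ at no more than $N$ adaptively chosen points and returns a point $x$. It may depend on $\mathbf c$ and $N$. We set

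$$\mathcal E_N(\mathbf c):=\inf_{\text{methods}}\ \sup\big\{\|x-Tx\|:\ T\in\mathcal N(\mathbf c),\ \operatorname{dist}(0,F(T))\le1\big\}.$$

The quantity that governs $\mathcal E_N(\mathbf c)$ is

$$\Lambda(t):=\sum_{m=3}^\infty\frac{\log^+\min\{c_m,t\}}{m^2},\qquad t\ge1. \tag{2.3}$$

Theorem 4.12 states that, in infinite dimension and for an absolute constant $C$,

$$C^{-1}e^{2\Lambda(N)/3}\le N^2\mathcal E_N(\mathbf c)\le Ce^{C\Lambda(N)}.$$

The closest earlier results, and the ideas we borrow, are the following.

- Lee et al. (2026) accelerate strongly monotone equations by decomposing the operator into a cyclically monotone part and a remainder. Their method evaluates the two parts separately. We assume no decomposition.
- For linear problems, attainable rates are governed by the shape of the spectrum (Driscoll et al. 1998; Azizian et al. 2020). Our lower bound combines this viewpoint with the adversarial argument of Nemirovsky (1992), also used by Park and Ryu (2022). Our upper bound is global and nonlinear.
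- Patrinos et al. (2014) accelerated the Douglas–Rachford method for a quadratic term and a small step size. Abbaszadehpeivasti and Zamani (2025) conjectured an extension to smooth terms, and Poon and Liang (2019) documented failures of one-step inertia. Other accelerated schemes vary the step size (Bredies and Sun 2016) or take explicit gradient steps (Lee et al. 2021). We use only the splitting mapping at one arbitrary step size.
- Our analysis follows the multiplier approach of Zames and Falb (1968), brought to optimization by Lessard et al. (2016), and uses the continuation argument of Megretski and Rantzer (1997). For vector-valued nonlinearities the classical multipliers rely on a potential. Lemma 4.4 provides a substitute when there is none.
- The inexact step is that of Solodov and Svaiter (1999), accelerated for convex functions by Monteiro and Svaiter (2013). Regularizing on a geometric sequence of scales is related to the method of Lan et al. (2023).

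## 3 Preliminaries

The letter $C$ denotes positive absolute constants that may change from line to line. We use standard facts on monotone operators from Bauschke and Combettes (2017). In particular, a Lipschitz, $\mu$-strongly monotone mapping of $H$ is bijective, and its inverse is monotone and $\mu^{-1}$-Lipschitz.

**Lemma 3.1** *Let $B$ be monotone. Then $d_m(B)$ is nondecreasing in $m$ and is unchanged by translations of the argument or the value of $B$. For $\tau>0$,*

$$d_m(\tau B)=d_m(B(\tau\,\cdot))=d_m(B)/\tau,\qquad d_m(B+\tau I)\le d_m(B).$$

*Proof* Repeating a point of a cycle proves the first claim. Translations and scalings are immediate. Adding $\tau I$ does not increase the left side of (2.2), and by monotonicity it does not decrease any norm on the right. □

For a profile $\mathbf c$ and $s>0$, put $m(s):=\min\{m\ge3:c_m>s\}$, with $\min\emptyset=\infty$. This function is nondecreasing.

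**Lemma 3.2** *For $t\ge1$, we have $\Lambda(t^2)\le2\Lambda(t)$ and*

$$\frac23\Lambda(t)\le\int_1^t\frac{ds}{s\,m(s)}\le\Lambda(t)\le\frac12\log t.$$

*Proof* We have $\Lambda(t)=\int_1^t\sum_{m\ge m(s)}m^{-2}\,ds/s$, and $1/n\le\sum_{m\ge n}m^{-2}\le3/(2n)$ for $n\ge3$. The bound on $\Lambda(t^2)$ holds term by term. □

The next result is the Carleman–Tsuji estimate, in its form for subharmonic functions.

**Lemma 3.3** (Tsuji 1959, Theorem III.67 and its corollary). *Let $u\ge0$ be continuous and subharmonic on $\mathbb C$. Suppose that, for $0<t\le1$, the function $u$ vanishes somewhere on the circle $|\zeta|=t$ and is positive on a part of it of angular measure at most $\Theta(t)$, where $\Theta$ is measurable. Then, for $0<\rho\le1/4$,*

$$\max_{|\zeta|=\rho}u\le C\exp\Big(-\int_{2\rho}^{1/2}\frac{\pi\,dt}{t\,\Theta(t)}\Big)\max_{|\zeta|=1}u.$$

We also use Bernstein's growth estimate in the following form: a complex polynomial of degree at most $n$ that is bounded by $1$ on $[0,2]$ is bounded by $5^n$ on the unit circle.

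**Lemma 3.4** (Browder 1967). *If $F(T)\ne\emptyset$, then $(I+\lambda G)^{-1}x_0$ converges strongly to the projection $P_{F(T)}x_0$ as $\lambda\to\infty$.*

Monotonicity of $G$ also gives

$$\|(I+\lambda G)^{-1}x_0-x_0\|\le\operatorname{dist}(x_0,F(T)). \tag{3.1}$$

Finally, let $\ell^2=\ell^2(\mathbb Z;H)$. Norms and inner products of sequences are taken in $\ell^2$, and mappings of $H$ act on sequences term by term. For $k\ge0$, put

$$(\Delta_kx)_n:=x_n-x_{n-2^k},\qquad \Delta:=\Delta_0.$$

These operators commute, and

$$\|\Delta_k\|\le2,\qquad\|\Delta_kx\|\le2^k\|\Delta x\|,\qquad\langle\Delta_kx,x\rangle=\tfrac12\|\Delta_kx\|^2. \tag{3.2}$$

## 4 Main results

We first treat a strongly monotone equation $Bx=0$ with small defects. Later, $B$ will be a rescaled regularization of $G$.

**Assumption 4.1**

(a) $B:H\to H$ is Lipschitz and $\mu$-strongly monotone, with $\mu>0$.

(b) $K$ is an integer and $4\cdot2^{-K}\le\nu\le1$.

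(c) $p_0\le p_1\le\cdots$ are positive integers such that

$$\sum_{k=0}^K\frac8{p_k}\le1,\qquad36\sum_{k=0}^\infty2^{-k}d_{3p_k}(B)\le2^{-8}.$$

We put $\theta_k:=2^{3-k}/p_k$ and $\alpha:=(1+\nu+\sum_{k=0}^K\theta_k)^{-1}$. Then

$$\sum_{k=0}^K2^k\theta_k\le1,\qquad\theta_k\le2^{-k}\ \ \forall k\ge0,\qquad\tfrac13\le\alpha\le1.$$

**Algorithm 4.2** *Given $x_0\in H$, put $x_n=x_0$ for $n<0$. For $n=1,\dots,2^K$, compute*

$$\begin{cases}
w_n=x_{n-1}+\alpha(x_{n-1}-x_{n-2})+\alpha\sum_{k=0}^K\theta_k\big(x_{n-2^k}-x_{n-2^k-1}\big),\\[2pt]
y_n\ \text{ such that }\ \|y_n+\alpha By_n-w_n\|\le2^{-8}\|By_n\|,\\[2pt]
x_n=w_n-\alpha By_n.
\end{cases} \tag{4.1}$$

*Return the mean $\bar y$ of $y_1,\dots,y_{2^K}$.*

**Remark 4.3** If the second line is solved exactly, then $x_n=(I+\alpha B)^{-1}w_n$. The inertial coefficients are positive and have sum $1-\alpha\nu$, which will be close to $1$. Part of the inertia is placed at long lags, where it damps the oscillations caused by the defects.

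Define bounded operators on $\ell^2$ by

$$P:=\Delta+\sum_{k=0}^K\theta_k\Delta_k,\qquad L:=\Delta P+\nu\Delta,\qquad M:=\Delta+\frac14\sum_{k=0}^\infty\theta_k\Delta_k^*\Delta_k.$$

The operators $P$ and $L$ involve finitely many past terms, so they also act on arbitrary sequences. With this notation, (4.1) says that

$$(Lx)_n=-By_n,\qquad\|y_n-x_n\|\le2^{-8}\|(Lx)_n\|. \tag{4.2}$$

By (3.2), we have $\|M\|\le4$ and $\|Px\|\le2\|\Delta x\|$. Since $\|\Delta^*x\|=\|\Delta x\|$, it follows that

$$\langle Lx,x\rangle\ge-2\|\Delta x\|^2,\qquad\|Lx\|\le2\|\Delta^2x\|+\nu\|\Delta x\|\le5\|\Delta x\|. \tag{4.3}$$

For the gradient of a convex function, $\langle By,\Delta y\rangle\ge0$ follows by telescoping function values. Our first lemma replaces this inequality.

**Lemma 4.4** *Let Assumption 4.1 hold and let $B0=0$. Then*

$$\langle By,My\rangle\ge-2^{-8}\|By\|^2\qquad\forall y\in\ell^2.$$

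*Proof* Let $A=B^{-1}$. For $a,b\in H$, put

$$J(a,b):=\int_0^1\langle A(a+s(b-a)),b-a\rangle\,ds,\qquad S(a,b):=\langle Ab-Aa,b-a\rangle\ge0.$$

Then $J(b,a)=-J(a,b)$ and $|J(a,b)|\le\mu^{-1}(\|a\|+\|b\|)^2$. The integrand is nondecreasing. Hence $J(a,b)\ge\langle Aa,b-a\rangle$, and $J(a,b)$ exceeds its left Riemann sum with $p$ equal steps by at most $S(a,b)/p$.

Divide each side of a triangle $a,b,c$ into $p$ equal parts, obtaining a cycle $q_1,\dots,q_{3p}$. The three Riemann sums add up to

$$\sum_i\langle Aq_i,q_{i+1}-q_i\rangle=\sum_i\langle q_i,Aq_{i-1}-Aq_i\rangle.$$

This is the left side of (2.2) for the points $Aq_i$ in reverse order. It is therefore at most $d_{3p}(B)$ times the squared perimeter of the triangle. Consequently,

$$J(a,b)+J(b,c)-J(a,c)\le\frac{S(a,b)+S(b,c)+S(a,c)}p+12\,d_{3p}(B)\big(\|a\|^2+\|b\|^2+\|c\|^2\big). \tag{4.4}$$

Let $r=By\in\ell^2$ and define

$$J_k:=2^{-k}\sum_nJ(r_{n-2^k},r_n),\qquad s_k:=2^{-k}\langle\Delta_kr,\Delta_ky\rangle\ge0.$$

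Apply (4.4) to $r_{n-2^{k+1}},r_{n-2^k},r_n$ with $p=p_{k+1}$. Summing over $n$ and dividing by $2^{k+1}$, we get

$$J_k-J_{k+1}\le\frac{s_k+s_{k+1}}{p_{k+1}}+36\cdot2^{-k-1}d_{3p_{k+1}}(B)\|r\|^2.$$

Since $|J_k|\le4\mu^{-1}2^{-k}\|r\|^2\to0$ and $\{p_k\}$ is nondecreasing, summation over $k$ gives

$$J_0\le\sum_{k=0}^\infty\frac{2s_k}{p_k}+2^{-8}\|r\|^2=\langle r,(M-\Delta)y\rangle+2^{-8}\|r\|^2.$$

Finally, $\langle r,\Delta y\rangle=-\sum_n\langle Ar_{n-1},r_n-r_{n-1}\rangle\ge-J_0$. □

**Lemma 4.5** *Let Assumption 4.1 hold and let $B0=0$. If $x,y,f\in\ell^2$ satisfy $Lx+By=f$ and $\|y-x\|\le2^{-8}\|Lx\|$, then*

$$\nu\|\Delta x\|^2\le4\langle f,Mx\rangle+\|f\|^2.$$

*Proof* Put $v=\Delta x$ and $D=\|\Delta v\|^2+\nu\|v\|^2$. By (3.2),

$$\langle Lx,\Delta x\rangle=\frac12\|\Delta v\|^2+\nu\|v\|^2+\frac12\sum_{k=0}^K\theta_k\|\Delta_kv\|^2.$$

Applying (4.3) to $\Delta_kx$, we find that

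$$\langle Lx,(M-\Delta)x\rangle=\frac14\sum_{k=0}^\infty\theta_k\langle L\Delta_kx,\Delta_kx\rangle\ge-\frac12\sum_{k=0}^\infty\theta_k\|\Delta_kv\|^2.$$

When these two relations are added, the terms with $k\le K$ cancel. Those with $k>K$ contribute at least $-2\cdot2^{-K}\|v\|^2\ge-\frac\nu2\|v\|^2$. Thus $\langle Lx,Mx\rangle\ge D/2$. Also, $\|Lx\|^2\le8D$ by (4.3).

Lemma 4.4, with $By=f-Lx$, now yields

$$\begin{aligned}
\frac D2&\le\langle f,Mx\rangle+4\|By\|\,\|y-x\|+2^{-8}\|By\|^2\\
&\le\langle f,Mx\rangle+2^{-8}(\|f\|+\|Lx\|)(\|f\|+5\|Lx\|)\\
&\le\langle f,Mx\rangle+2^{-8}\big(4\|f\|^2+8\|Lx\|^2\big)\\
&\le\langle f,Mx\rangle+\frac{\|f\|^2}{64}+\frac D4.
\end{aligned}$$

The assertion follows. □

The operator $M$ involves future terms. To use Lemma 4.5, we must therefore know that whole trajectories are square summable.

**Lemma 4.6** *Let Assumption 4.1 hold and let $B0=0$. If $x_n=0$ for $n\le0$ and $Lx+Bx\in\ell^2$, then $x\in\ell^2$.*

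*Proof* All sequences in this proof vanish for $n\le0$. Let $A=B^{-1}$ and, for $\tau\in[0,1]$, consider

$$r+\tau LAr=f. \tag{4.5}$$

Since $I+\tau\alpha^{-1}A$ is bijective, this equation determines $r_n$ uniquely from $f_1,\dots,f_n$.

Suppose that $r,f\in\ell^2$ and $\tau>0$. Put $u=\tau Ar$, so that $r=B(u/\tau)$. By Lemma 3.1, the mapping $B(\cdot/\tau)$ satisfies Assumption 4.1 with the same parameters. Lemma 4.5 and (4.3) give

$$\nu\|\Delta u\|^2\le16\|f\|\|u\|+\|f\|^2,\qquad\mu\|u\|^2\le\langle r,u\rangle\le\|f\|\|u\|+2\|\Delta u\|^2.$$

These inequalities bound $\|u\|$ by a multiple of $\|f\|$. Hence $\|r\|\le\Gamma\|f\|$, where $\Gamma\ge1$ depends only on $\mu$ and $\nu$. The same bound is trivial for $\tau=0$.

Call $\tau$ *good* if the solution of (4.5) lies in $\ell^2$ for every $f\in\ell^2$. The value $0$ is good. Let $\|\cdot\|_l$ be the norm of a sequence truncated after the index $l$. If $\tau_0$ is good, then truncating the right side shows that its solutions satisfy $\|r\|_l\le\Gamma\|f\|_l$ for arbitrary $f$.

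A solution for $\tau$ is a solution for $\tau_0$ with right side $f-(\tau-\tau_0)LAr$. As $\|L\|\le10$,

$$\|r\|_l\le\Gamma\|f\|+10\,\Gamma\mu^{-1}|\tau-\tau_0|\,\|r\|_l.$$

Thus every $\tau\in[0,1]$ with $|\tau-\tau_0|\le\mu/(20\Gamma)$ is good. After finitely many steps we conclude that $1$ is good. Taking $r=Bx$ completes the proof. □

**Lemma 4.7** *Let Assumption 4.1 hold and let $z$ be the zero of $B$. The output of Algorithm 4.2 satisfies*

$$\|\bar y-z\|^2\le\Big(\frac{2000\,\mu}{\nu^2}+\frac\nu{\mu2^K}\Big)\frac{\|Bx_0\|^2}{\mu^2}.$$

*Proof* Translate so that $x_0=0$. Put $n_*=2^K$, $g=-B0$ and $\hat B=B+g$. Then $\hat B0=0$ and $\|z\|\le\|g\|/\mu$. Let $f_n=g$ for $1\le n\le2n_*$ and $f_n=0$ otherwise.

Set $y_n=0$ for $n\le0$. For $n>n_*$, define $x_n=y_n$ recursively by $(Lx)_n+\hat Bx_n=f_n$. By (4.2), the identity $Lx+\hat By=f$ holds at every index. The sequence $Lx+\hat Bx$ has finite support, so $x\in\ell^2$ by Lemma 4.6. Hence Lemma 4.5 applies to $\hat B$.

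Let $v=\Delta x$. In $\langle f,Mx\rangle$, the term $\Delta$ and the terms with $k\le K$ contribute at most $\frac32\|f\|\|v\|$, by (3.2). Each entry of $\Delta_kx$ has norm at most $2^{k/2}\|v\|$, and the norms of the entries of $\Delta_kf$ sum to at most $4n_*\|g\|$. The remaining terms therefore contribute at most

$$\sum_{k>K}n_*2^{-k/2}\|g\|\|v\|\le2\|f\|\|v\|.$$

It follows that $\nu\|v\|^2\le16\|f\|\|v\|+\|f\|^2$. Hence $\|v\|\le17\|f\|/\nu$, that is,

$$\|v\|^2\le578\,n_*\|g\|^2/\nu^2. \tag{4.6}$$

Let $q=Px$, so that $\|q\|\le2\|v\|$. Choose $l\in(n_*,2n_*]$ with $\|q_l\|^2\le4\|v\|^2/n_*\le\nu\|v\|^2$. For $1\le n\le l$ we have $By_n=-(q_n-q_{n-1})-\nu v_n$. We sum by parts and use $2\langle v_n,x_n-z\rangle\ge\|x_n-z\|^2-\|x_{n-1}-z\|^2$ to obtain

$$\begin{aligned}
\sum_{n=1}^l\langle By_n,x_n-z\rangle
&\le-\langle q_l,x_l-z\rangle+\sum_{n=1}^l\langle q_{n-1},v_n\rangle-\frac\nu2\|x_l-z\|^2+\frac\nu2\|z\|^2\\
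&\le\frac52\|v\|^2+\frac\nu2\|z\|^2.
\end{aligned}$$

By (4.2) and (4.3), replacing $x_n$ with $y_n$ on the left changes the sum by at most $25\cdot2^{-8}\|v\|^2$. Strong monotonicity and convexity of the squared norm now give

$$\mu n_*\|\bar y-z\|^2\le\mu\sum_{n=1}^l\|y_n-z\|^2\le3\|v\|^2+\frac\nu2\|z\|^2.$$

Inserting (4.6) finishes the proof. □

We next apply Algorithm 4.2 recursively. This removes the smallness assumption on the defects and turns estimates of distances into estimates of residuals.

**Definition 4.8** Fix a profile $\mathbf c$. For $\lambda>0$ and $a,b\in H$, let

$$\Phi(y):=y-a+\lambda(Gy-b).$$

This mapping is $1$-strongly monotone; let $z$ be its zero. A *$\lambda$-solver* is a procedure that, for every $T\in\mathcal N(\mathbf c)$ and every input $(a,b)$, returns $y$ and $Gy$ with

$$\|\Phi(y)\|\le2^{-10}\|z-a\|.$$

We write $W_j$ for the least worst-case number of evaluations of $T$ used by a $16^j$-solver.

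Since $\|y-z\|\le\|\Phi(y)\|$, the output of a solver satisfies

$$\|y-a\|\le2\|z-a\|,\qquad\lambda\|Gy-b\|\le2\|z-a\|. \tag{4.7}$$

For $l\ge0$, put $\vartheta_l:=1/m(16^{l-4})$. We call a pair $i\le j$ *admissible* if $\sum_{l=i}^{j-1}\vartheta_l\le1/768$.

**Lemma 4.9** *We have $W_0\le13$. Moreover, for $0\le i<j$:*

*(a) $W_j\le2W_{j-1}+C\,16^{j-i}W_i$;*

*(b) if $(i,j)$ is admissible, then $W_j\le2W_{j-1}+C\,4^{j-i}W_i$.*

*Proof* For $\lambda=1$, the point $z$ is fixed by the $\frac12$-contraction $y\mapsto\frac12(a+b+Ty)$, and $\Phi$ is $3$-Lipschitz. Twelve iterations from $a$ and one further evaluation suffice.

Now let $\lambda=16^j$ and fix $(a,b)$. For $u\in H$, put $b_u=b-(u-a)/\lambda$, so that

$$\Phi(y)=y-u+\lambda(Gy-b_u). \tag{4.8}$$

*Step 1: From distance to residual.* Given $u$, call the $(\lambda/16)$-solver with input $(u,b_u)$. Let $y$ be its output and $z'$ the exact solution of its problem. By (4.8), $\lambda(Gz-b_u)=u-z$. Strong monotonicity gives

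$$\|z-z'\|\le\|z-u+\tfrac\lambda{16}(Gz-b_u)\|\le\|z-u\|,$$

so $\|z'-u\|\le2\|z-u\|$. From (4.7) and (4.8), we obtain

$$\|\Phi(y)\|\le34\|z'-u\|\le68\|z-u\|. \tag{4.9}$$

Put $\delta=2^{-10}/68^2$. Suppose that from any $x_0$ we can compute a point $u$ with

$$\|u-z\|\le\delta\|\Phi(x_0)\|. \tag{4.10}$$

Starting at $a$, apply (4.9), then (4.10), and then (4.9) again. This is a $\lambda$-solver, and its first and last stages cost $2W_{j-1}$. It remains to bound the cost of (4.10).

*Step 2: Inexact proximal steps.* Let $\rho=1/(16^{j-i}-1)$. Given $\alpha\in[\frac13,1]$, put $\mu=\rho/\alpha$ and $B=\mu\Phi$. Then $B$ is Lipschitz and $\mu$-strongly monotone, with zero $z$. Since $\mu\lambda\ge16^i$, Lemma 3.1 gives

$$d_m(B)\le16^{-i}c_m. \tag{4.11}$$

For $w\in H$, identity (4.8) shows that

$$e:=y+\alpha By-w=(1+\rho)\big[y-w+16^i(Gy-b_w)\big].$$

One call of the $16^i$-solver therefore gives $y$ with $\|e\|\le2^{-9}\|y^\circ-w\|$, where $y^\circ+\alpha By^\circ=w$. By monotonicity, $\alpha\|By-By^\circ\|\le\|e\|$. Hence $\|y^\circ-w\|\le\|By\|+\|e\|$, and so $\|e\|\le2^{-8}\|By\|$. Thus the second line of (4.1) costs at most $W_i$ evaluations.

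*Step 3: Proof of (a).* Take $\alpha=1$ and use the last two lines of (4.1) with $w_n=x_{n-1}$. Then

$$\begin{aligned}
\|x_{n-1}-z\|^2&=\|x_n-z\|^2+2\langle By_n,x_n-z\rangle+\|By_n\|^2\\
&\ge\|x_n-z\|^2+2\mu\|y_n-z\|^2+\tfrac12\|By_n\|^2\\
&\ge(1+\mu)\|x_n-z\|^2.
\end{aligned}$$

Since $\|x_0-z\|\le\|\Phi(x_0)\|$, we reach (4.10) within $C\,16^{j-i}$ steps.

*Step 4: Proof of (b).* Let $\nu=200\sqrt\rho/\delta$, and let $K$ be the least integer with $2^K\ge400\,\delta^{-3}\rho^{-1/2}$. Then $2^K\le C4^{j-i}$ and $\nu2^K\ge4$. When $j-i$ is bounded by an absolute constant, (b) follows from (a). We may therefore assume that $\nu\le1$ and $K<8(j-i)$. Put

$$m_k=m\big(16^{i-4+\lfloor k/8\rfloor}\big),\qquad p_k=\min\big\{\lfloor(m_k-1)/3\rfloor,\ 16(K+1)\big\}.$$

Admissibility implies $m_k\ge768$. The $p_k$ are thus nondecreasing positive integers, and

$$\sum_{k=0}^K\frac8{p_k}\le\sum_{k=0}^K\frac{48}{m_k}+\frac12\le384\sum_{l=i}^{j-1}\vartheta_l+\frac12\le1.$$

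These parameters determine $\alpha$, and hence $\mu$ and $B$. Since $3p_k<m_k$, inequality (4.11) gives $d_{3p_k}(B)\le2^{-16}2^{k/2}$. Assumption 4.1 follows.

As $\rho\le\mu\le3\rho$ and $\|Bx_0\|/\mu=\|\Phi(x_0)\|$, Lemma 4.7 shows that the output of Algorithm 4.2 satisfies (4.10). Its cost is at most $2^KW_i$. □

**Lemma 4.10** *For every $j\ge0$,*

$$W_j\le C\,16^j\qquad\text{and}\qquad W_j\le C\,4^je^{C\Lambda(16^j)}.$$

*If $(i,j)$ is admissible, then $W_j\le C\,4^{j-i}W_i$.*

*Proof* Iterating Lemma 4.9(a) with $i=0$ gives the first bound. If $(i,j)$ is admissible, so is $(i,l)$ for $i<l\le j$. Iterating Lemma 4.9(b) gives

$$W_j\le\Big(2^{j-i}+C\sum_{l=i+1}^j2^{j-l}4^{l-i}\Big)W_i\le(1+2C)4^{j-i}W_i.$$

For the remaining bound, start at $i=0$ and advance to the largest $i'\le j$ for which $(i,i')$ is admissible. If $i'<j$, use $W_{i'+1}\le CW_{i'}$, which follows from Lemma 4.9(a), and restart at $i'+1$. Each restart uses more than $1/768$ of the sum $\sum_{l<j}\vartheta_l$. Hence

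$$W_j\le4^jC^{\,1+768\sum_{l<j}\vartheta_l}.$$

Since $m(\cdot)$ is nondecreasing and $\vartheta_l\le1/3$, Lemma 3.2 gives

$$\sum_{l<j}\vartheta_l\le2+\Lambda(16^j). \tag{4.12}$$

This proves the claim. □

We turn to the lower bound. With the conventions $1/0=\infty$, $1/\infty=0$ and $\arg0=0$, define

$$\Sigma:=\big\{\zeta\in\mathbb C:\ |1-\zeta|\le1,\ \text{and for each }m\ge3,\ |\zeta|\ge1/c_m\ \text{or}\ |\arg\zeta|\le\pi/m\big\}.$$

This set is compact and contains $[0,2]$. Let $\Theta(t)$ be the angular measure of the part of the circle $|\zeta|=t$ outside $\Sigma$.

**Lemma 4.11** *Let $H$ be infinite-dimensional and let $N\ge1$. If $0<\rho\le1/4$ and*

$$\int_{2\rho}^{1/2}\frac{\pi\,dt}{t\,\Theta(t)}\ge\log N-1, \tag{4.13}$$

*then $\mathcal E_N(\mathbf c)\ge\rho/C$.*

*Proof* Let $q$ be a complex polynomial of degree at most $N+1$ with $|q|\le1$ on $\Sigma$. By Bernstein's estimate, $\log^+|q|\le(N+1)\log5$ on the unit circle. Lemma 3.3 and (4.13) show that $|q|\le C$ on $|\zeta|=\rho$. Cauchy's estimate then gives $|q'(0)|\le C/\rho$.

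By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q'(0)$ is represented by a measure on $\Sigma$ of total variation at most $C/\rho$. Normalizing its variation gives a probability measure $\omega$ with

$$|q'(0)|\le C\rho^{-1}\|q\|_{L^2(\omega)}\qquad\text{whenever }\deg q\le N+1. \tag{4.14}$$

Regard $E=L^2(\omega;\mathbb C)$ as a real Hilbert space, and let $Z$ be multiplication by $\zeta$. Then $\|I-Z\|\le1$.

We claim that $d_m(Z)\le c_m$. Assume $c_m<\infty$, and split $E$ according to whether $|\arg\zeta|\le\pi/m$. On the part where this holds, the cyclic sum in (2.2) is nonpositive (compare Asplund 1970). Indeed, the discrete Fourier transform reduces this to $\operatorname{Re}(\zeta(1-\xi))\ge0$ for all $m$th roots of unity $\xi$, and $|\arg(1-\xi)|\le\pi/2-\pi/m$. On the other part, $\|x\|\le c_m\|Zx\|$, so there

$$\sum_i\langle Zx_i,x_{i+1}-x_i\rangle=\sum_i\langle Zx_i-Zx_1,x_{i+1}-x_i\rangle\le c_m\Big(\sum_i\|Zx_{i+1}-Zx_i\|\Big)^2.$$

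Adding the two parts proves the claim. Consequently, for any linear isometry $U:E\to H$, the mapping

$$Tx:=x-UZ(U^*x-\mathbf 1)$$

belongs to $\mathcal N(\mathbf c)$ and fixes the unit vector $U\mathbf 1$.

Fix a method, with queries $x_1,\dots,x_N$ and output $x_{N+1}$. Let $V_n$ be the real span of $\zeta,\dots,\zeta^n$ in $E$, with $V_0=\{0\}$. We construct $U$ while the method runs. When $x_n$ is queried, define $U$ on $V_n\ominus V_{n-1}$ with range orthogonal to $UV_{n-1}$ and to $x_1,\dots,x_n$. At the end, define $U$ on $E\ominus V_N$ with range orthogonal to $UV_N$ and to $x_1,\dots,x_{N+1}$. This is possible because $E$ is separable and $H$ is infinite-dimensional.

These choices ensure that $U^*x_n\in V_{n-1}$. Thus $Z(U^*x_n-\mathbf 1)\in V_n$, and the answer $Tx_n$ depends only on the part of $U$ already defined.

Finally, $U^*x_{N+1}\in V_N$. The residual of the output is therefore $\|q\|_{L^2(\omega)}$ for a polynomial $q$ of degree at most $N+1$ with $q'(0)=-1$. Now apply (4.14). □

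We can now prove our main result.

**Theorem 4.12** *There is an absolute constant $C$ such that the following hold for every profile $\mathbf c$.*

*(a) For each $N\ge1$, there is a method with $N$ evaluations that, for every $x_0\in H$ and every $T\in\mathcal N(\mathbf c)$ with $F(T)\ne\emptyset$, returns a point $x$ with*

$$\|x-Tx\|\le Ce^{C\Lambda(N)}\,\frac{\operatorname{dist}(x_0,F(T))}{N^2}.$$

*(b) If $H$ is infinite-dimensional, then $\mathcal E_N(\mathbf c)\ge C^{-1}e^{2\Lambda(N)/3}N^{-2}$ for all $N\ge1$.*

*In particular, in infinite dimension, $\mathcal E_N(\mathbf c)=O(N^{-2})$ if and only if*

$$\sum_{m=3}^\infty\frac{\log^+c_m}{m^2}<\infty. \tag{4.15}$$

*Proof* (a) Let $R=\operatorname{dist}(x_0,F(T))$. By (3.1) and (4.7), a $16^j$-solver with input $(x_0,0)$ returns a point with

$$\|Gy\|\le2R/16^j. \tag{4.16}$$

By Lemmas 3.2 and 4.10, there is a number $X=Ce^{C\Lambda(N)}\ge1$ such that $W_j\le X4^j$ whenever $4^j\le N$. If $N\ge X$, take the largest $j$ with $X4^j\le N$. The residual is then at most $32X^2R/N^2$. If $N<X$, return $x_0$, whose residual is at most $2R\le2X^2R/N^2$.

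(b) For $0<t\le1$, the arc $|\zeta|=t$, $|\arg\zeta|\le\pi/m(1/t)$ lies in $\Sigma$. Indeed, it lies in the disc $|1-\zeta|\le1$ because its half-angle is at most $\pi/3$, and $c_m<1/t$ implies $m<m(1/t)$. Hence

$$\frac\pi{\Theta(t)}\ge\frac12+\frac1{2m(1/t)}. \tag{4.17}$$

Define $\rho$ by $4\rho=N^{-2}e^{2\Lambda(N)/3}$. Lemma 3.2 gives $4\rho\le1/N$ and

$$\int_{2\rho}^{1/2}\frac{\pi\,dt}{t\,\Theta(t)}\ge\frac12\log\frac1{4\rho}+\frac12\int_2^{2N}\frac{ds}{s\,m(s)}\ge\Big(\log N-\frac{\Lambda(N)}3\Big)+\Big(\frac{\Lambda(N)}3-1\Big).$$

Lemma 4.11 proves (b).

The last assertion follows because $\Lambda(N)$ increases to the sum in (4.15). □

The dependence on the overall size of the defects can be found up to a constant factor.

**Corollary 4.13** *Let $\mathbf b$ be a profile that satisfies (4.15) and $b_3\ge1$, and let $\kappa\ge1$. On $\mathcal N(\kappa\mathbf b)$, a method with $N$ evaluations achieves*

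$$\|x-Tx\|\le C_{\mathbf b}\min\Big\{\frac1N,\frac\kappa{N^2}\Big\}\operatorname{dist}(x_0,F(T))$$

*whenever $F(T)\neq\emptyset$, where $C_{\mathbf b}$ depends only on $\mathbf b$. In infinite dimension, $\mathcal E_N(\kappa\mathbf b)\ge C^{-1}\min\{1/N,\kappa/N^2\}$.*

*Proof* By (4.12), the numbers $\vartheta_l$ of the profile $\mathbf b$ are summable. Choose $i_0$ so that their sum over $l\ge i_0$ is at most $1/768$, and put $i=i_0+\lceil\log_{16}\kappa\rceil$. Every pair $(i,j)$ with $j\ge i$ is then admissible for $\kappa\mathbf b$. Lemma 4.10 gives, for all $j$,

$$W_j\le C\min\{16^j,4^{i+j}\}\le C_{\mathbf b}\min\{16^j,\sqrt\kappa\,4^j\}.$$

The upper bound follows from (4.16) as before.

For the lower bound, put $\kappa'=\min\{\kappa,N\}$ and $4\rho=\kappa'/N^2$. For $1/\kappa'\le t\le1$, the set $\Sigma$ contains the whole arc $|\zeta|=t$, $|\arg\zeta|\le\arccos(t/2)$. Hence $\pi/\Theta(t)\ge1-t$ there. Together with (4.17), this shows that the integral in (4.13) is at least

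$$\frac12\log\frac1{4\rho}+\frac12\log\frac{\kappa'}2-\frac12\ge\log N-1.$$

Apply Lemma 4.11. □

The number of evaluations need not be fixed in advance, and the iterates can be made to converge strongly.

**Corollary 4.14** *Let $\mathbf c$ satisfy (4.15), and let $T\in\mathcal N(\mathbf c)$ have a fixed point. Put $u_{-1}=x_0$. For $j\ge0$, let $u_j$ be the output of the $16^j$-solver constructed above, with input $(u_{j-1},16^{-j}(x_0-u_{j-1}))$. Then $u_j\to P_{F(T)}x_0$ strongly, and the last point completed after $N$ evaluations has residual $O(N^{-2})$.*

*Proof* At stage $j$, the mapping in Definition 4.8 is $\Phi_j(y)=y-x_0+16^jGy$. Its zero $z_j$ tends to $P_{F(T)}x_0$ by Lemma 3.4. Put $e_j=\|\Phi_j(u_j)\|$, $z_{-1}=x_0$ and $e_{-1}=0$. Then

$$\|u_j-z_j\|\le e_j\le2^{-10}\big(\|z_j-z_{j-1}\|+e_{j-1}\big),$$

so $e_j\to0$. With $R=\operatorname{dist}(x_0,F(T))$, inequality (3.1) also gives $e_j\le R$, and hence $16^j\|Gu_j\|\le3R$. By Lemma 4.10, the stages up to $j$ cost $O(4^j)$ evaluations. □

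**Remark 4.15** By dominated convergence, $\Lambda(N)/\log N$ tends to the sum of $m^{-2}$ over those $m$ for which $c_m=\infty$. In infinite dimension, Theorem 4.12 therefore also shows that $\mathcal E_N(\mathbf c)=N^{-2+o(1)}$ if and only if every $c_m$ is finite.

## 5 Applications

Let $f,g:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $h$ be convex with an $L_h$-Lipschitz gradient, and let $\gamma>0$ satisfy $\gamma L_h<2$. The three-operator splitting mapping is

$$u=\operatorname{prox}_{\gamma f}x,\qquad v=\operatorname{prox}_{\gamma g}\big(2u-x-\gamma\nabla h(u)\big),\qquad Tx=x+v-u. \tag{5.1}$$

It is nonexpansive, and $u$ minimizes $f+g+h$ when $x\in F(T)$ (Davis and Yin 2017). For $h=0$, it is the Douglas–Rachford mapping and $\gamma$ is arbitrary.

**Theorem 5.1** *Let $\kappa>0$. Suppose that one of $f$ and $g$ either has a $(\kappa/\gamma)$-Lipschitz gradient or is $(\kappa\gamma)^{-1}$-strongly convex. Then the mapping (5.1) satisfies*

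$$d_m(I-T)\le(1+\kappa)m\qquad\forall m\ge3.$$

*If also $F(T)\ne\emptyset$, then a method that uses only $\kappa$ and $N$ evaluations of $T$ returns a point with*

$$\|x-Tx\|\le C\min\Big\{\frac1N,\frac{1+\kappa}{N^2}\Big\}\operatorname{dist}(x_0,F(T)).$$

*Proof* Along a cycle $x_1,\dots,x_m$, put

$$r_i=u_i-v_i,\qquad a_i=x_i-u_i,\qquad e_i=\gamma\nabla h(u_i),\qquad b_i=r_i-a_i-e_i.$$

Then $r_i=Gx_i$, $a_i\in\gamma\partial f(u_i)$ and $b_i\in\gamma\partial g(v_i)$. For cyclic sequences, write $z_i'=z_{i+1}-z_i$ and $[y,z]=\sum_i\langle y_i,z_i'\rangle$. Let $\ell=\sum_i\|r_i'\|$. Since $\|r_i-r_1\|\le\ell/2$, summation by parts gives

$$\max\{|[r,z]|,|[z,r]|\}\le\frac\ell2\sum_i\|z_i'\|. \tag{5.2}$$

Expanding, we obtain the two identities

$$[r,x]=[a,u]+[b,v]+[e,u]+[b,r]+[r,a], \tag{5.3}$$

$$[r,x]=[u,a]+[v,b]+[u,e]+[r,u]-[v,r]-[r,e]. \tag{5.4}$$

In each identity, the first two terms are nonpositive by cyclic monotonicity. A convex function $\phi$ with a $\beta$-Lipschitz gradient satisfies

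$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac1{2\beta}\|\nabla\phi(y)-\nabla\phi(x)\|^2. \tag{5.5}$$

Summing (5.5) for $\gamma h$ around the cycle, in either direction, bounds the third term of each identity by $-\frac14\sum\|e_i'\|^2$.

If $f$ or $g$ is smooth, use (5.3) and let $z=a$ or $z=b$, respectively. By (5.5), the corresponding term is at most $-\frac1{2\kappa}\sum\|z_i'\|^2$. If $f$ or $g$ is strongly convex, use (5.4) and let $z=u$ or $z=v$. Strong convexity gives the same bound.

In all cases, (5.2) and the relations $r=a+b+e=u-v$ bound the remaining terms by $\frac\ell2\sum(2\|z_i'\|+\|e_i'\|+\|r_i'\|)$. Therefore

$$[r,x]\le\frac{\ell^2}2+\sum_i\Big(\ell\|z_i'\|-\frac{\|z_i'\|^2}{2\kappa}\Big)+\sum_i\Big(\frac\ell2\|e_i'\|-\frac{\|e_i'\|^2}4\Big)\le\Big(\frac12+\frac{\kappa m}2+\frac m4\Big)\ell^2.$$

This proves the bound on the defects. Now apply Corollary 4.13 with $b_m=m$ and with $1+\kappa$ in place of $\kappa$. □

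The method does not need to know which of the four hypotheses holds.

We next return to countable families. Let $\{S_k\}$ be nonexpansive mappings with a common fixed point, and let $T=\sum_k\beta_kS_k$, where $\beta_k>0$ and $\sum_k\beta_k=1$. Then $F(T)=\bigcap_kF(S_k)$ (Bruck 1973). Averages of this form are the limiting mappings in the method of Izuchukwu et al. (2023).

**Corollary 5.2** *Suppose that the average $T$ belongs to $\mathcal N(\mathbf c)$ for a profile satisfying (4.15). Then the method of Corollary 4.14 converges strongly to the common fixed point nearest to $x_0$. After $N$ evaluations of $T$, its last completed point $x$ satisfies*

$$\sum_k\beta_k\|x-S_kx\|^2=O(N^{-2}).$$

*Proof* For a common fixed point $z$, nonexpansiveness gives $\|x-S_kx\|^2\le2\langle x-S_kx,x-z\rangle$. The sum is therefore at most $2\|x-Tx\|\|x-z\|$, and Corollary 4.14 applies. □

## 6 Examples

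**Example 6.1** Let $H$ be infinite-dimensional. For $c_m=e^{m^s}$ with $0<s<1$, condition (4.15) holds and $\mathcal E_N(\mathbf c)$ has order $N^{-2}$. For $c_m=e^m$, we have $\Lambda(N)=\log\log N+O(1)$. Hence, for $N\ge3$,

$$\frac{(\log N)^{2/3}}{CN^2}\le\mathcal E_N(\mathbf c)\le\frac{C(\log N)^C}{N^2}.$$

Finiteness of all the defects is thus not enough for Nesterov's rate.

**Example 6.2 (Image restoration).** Consider the minimization of $\|Dx-b\|^2+g(x)$, where $D$ is a bounded blurring operator and $g$ is a proper, lower semicontinuous, convex regularizer. Assume that a minimizer exists. Theorem 5.1 applies with $f(x)=\|Dx-b\|^2$, $h=0$ and $\kappa=2\gamma\|D\|^2$, for every $\gamma>0$. The point $v$ in (5.1) satisfies

$$\operatorname{dist}\big(0,\partial(f+g)(v)\big)\le\frac{1+\kappa}\gamma\|x-Tx\|.$$

This optimality error is therefore $O(N^{-2})$ after $N$ Douglas–Rachford evaluations. All of them use the same linear system, with operator $I+2\gamma D^*D$.

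## 7 Final remarks

Condition (4.15) is necessary and sufficient for Nesterov's residual rate on the classes $\mathcal N(\mathbf c)$, for deterministic methods in infinite dimension. Necessity refers to the class as a whole, since an individual mapping with large defects may still be easy to solve.

The results concern the number of evaluations. Our constants are large, and we make no claim of practical efficiency. We have also not proved convergence of the one-step iteration (2.1) with the experimental parameters of Izuchukwu et al. (2023).

Three questions are not settled here: the best constants in the exponents of Theorem 4.12, whether randomization can improve the rates, and whether a method can attain the upper bound without knowing the profile.
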